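\documentclass[11pt]{scrartcl}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\hit}{\mathcal H}

\begin{document}
\title{Exact convergence conditions and rates of the stochastic gradient method with i.i.d.\ momentum weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The momentum weight of a stochastic sub-gradient method is normally fixed or scheduled. We ask what happens when it is drawn afresh at each iteration as a copy of a random variable $\eta$. We consider strongly convex functions on a compact convex set, non-increasing step-sizes $t_j$, and any non-constant $\eta$ of finite variance that is not almost surely negative. The method can be made to converge in mean square on all such problems if and only if either $E|\eta|<1$, or $\eta\ge0$ and $E\eta=1$. The best worst-case error after $N$ iterations has order $1/N$, $(\log N)/N$, $N^{1-\kappa}$ or $1/\log N$, depending on the law of $\eta$, where $E|\eta|^\kappa=1$. We also determine which step-size sequences converge. For non-negative weights of mean one, almost sure convergence holds exactly when $\sum_j t_j<\infty$ and $\sum_j t_j\log(1/t_j)=\infty$, so every Robbins--Monro sequence fails. For constant-and-drop step-sizes, we find the order of the error floor of a stage.
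\end{abstract}

\section{Introduction}

The stochastic gradient method (SG) minimizes a function $f$ over a convex set $D$ using unbiased estimates $g_j$ of its sub-gradients. Adding Polyak's momentum \cite{polyak} gives the method SGM, which starts from $\theta_{-1},\theta_0\in D$ and computes
\begin{align}\label{sgm}
\theta_{j+1}=P_D\big(\theta_j-t_jg_j+\eta_j(\theta_j-\theta_{j-1})\big).
\end{align}
Here $P_D$ is the orthogonal projection onto $D$, $t_j>0$ is a deterministic step-size, and $\eta_j$ is the momentum weight.

Hwang \cite{hwang} studies Eq.~\eqref{sgm} with $\{t_j\}$ and $\{\eta_j\}$ chosen separately. For a stage of constant step-size, the condition placed there on the weights $\eta_j<1$ is that their running mean tends to zero. That paper ends by suggesting that the weights could be sampled independently from a law with mean zero and finite variance. This leads to the question of the present paper:
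\begin{quote}
\emph{For which laws of i.i.d.\ momentum weights does SGM converge, with which step-sizes, and how fast?}
\end{quote}

The mean of the law does not decide the answer. If the projection and later gradients are ignored, the gradient $g_j$ eventually moves the iterate by
\begin{align}\label{coast}
-t_jg_j\,(1+\eta_{j+1}+\eta_{j+1}\eta_{j+2}+\cdots).
\end{align}
When $|\eta_j|$ can exceed one, a run of large weights can amplify an arbitrarily small step until the iterate reaches the boundary of $D$. Convergence depends on whether such runs are rare compared with the time needed to return.

\subsection{Assumptions and contributions}

We write $\theta^*$ for the minimizer of $f$ over $D$ and $e_N=E\|\theta_N-\theta^*\|^2$. The history before step $j$ is $\F_j$, and $E_j$ is the expectation given $\F_j$.

\medskip\noindent\textbf{Assumptions}

\smallskip\noindent Assumption 1. $D\subset\mathbb R^d$ is compact and convex with diameter at most $L$, and $f$ is $m$-strongly convex on $D$. In particular,
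\begin{align}\label{sc}
s^\top(\theta-\theta^*)\ge m\|\theta-\theta^*\|^2\qquad\text{for }\theta\in D,\ s\in\partial f(\theta).
\end{align}

\noindent Assumption 2. $g_j=s_j+\xi_j$, where $s_j\in\partial f(\theta_j)$ is $\F_j$-measurable, $E_j\xi_j=0$ and $E_j\|\xi_j\|^2\le\sigma^2$.

\smallskip\noindent Assumption 3. The sub-gradients satisfy $\|s_j\|^2\le M$.

\smallskip\noindent Assumption 4. Each $\eta_j$ is independent of $(\F_j,\xi_j)$ and has the law of a real random variable $\eta$. This variable is not constant, $E\eta^2<\infty$, and $P(\eta\ge0)>0$. We write $\bar\eta=E\eta$.

\smallskip
These assumptions hold throughout. Assumptions 1--3 cover the setting of \cite{hwang}, and we call any instance of them a \emph{problem}. The condition $P(\eta\ge0)>0$ is automatic when $\bar\eta\ge0$. All our negative results use one \emph{test problem}:
\[
D=[-1,1],\qquad f(\theta)=\theta^2/2,\qquad \theta_{-1}=\theta_0=1,\qquad \xi_j\text{ i.i.d.\ uniform on }\{-1,1\}.
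\]

We call the law of $\eta$ \emph{damped} if $E\log|\eta|<0$, the value $-\infty$ being allowed. For a damped law, the convex function $p\mapsto E|\eta|^p$ is below one for small $p>0$. If also $E\eta^2\ge1$, there is therefore a unique $\kappa\in(0,2]$ with
\[
E|\eta|^\kappa=1 .
\]
We sort the laws into five classes and attach to each a function $\omega$ on $(0,1]$, with $\omega(t)=1$ for $t\ge1$.

\begin{center}
\begin{tabular}{clll}
\toprule
Class & Law of $\eta$ & $\omega(t)$ & Best worst-case order of $e_N$\\
\midrule
I & $E\eta^2<1$ & $t$ & $1/N$\\
II & $E|\eta|<1=E\eta^2$ & $t\log(e/t)$ & $(\log N)/N$\\
III & $E|\eta|<1<E\eta^2$ & $t^{\kappa-1}$ & $N^{1-\kappa}$\\
IV & $\eta\ge0$ and $E\eta=1$ & $1/\log(e/t)$ & $1/\log N$\\
V & all other laws & $1$ & no convergence\\
\bottomrule
\end{tabular}
\end{center}
Classes I--IV are damped by Jensen's inequality, and for them we set $\omega(0)=0$. We have $\kappa=2$ in class II, $1<\kappa<2$ in class III, and $\kappa=1$ in class IV. A damped law of class V has either $\kappa<1$, or $\kappa=1$ and $\bar\eta<1$.

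\medskip\noindent\textbf{Contributions}

\smallskip\noindent$\bullet$ We characterize the pairs of a law and a non-increasing step-size sequence for which $e_N\to0$ on every problem (Theorem~\ref{thm:iff}). Weights of mean zero admit convergence if and only if $E|\eta|<1$. Thus mean zero and finite variance are not enough, even when $\eta<1$.

\smallskip\noindent$\bullet$ We prove the rates in the table (Theorems~\ref{thm:lower} and~\ref{thm:rate}). They are attained by $t_j=1/(m(j+1))$, without smoothness and in every dimension. No step-size sequence improves them, even one that is non-monotone or tuned to $N$. The lower bound in class II needs an additional logarithmic moment.

\smallskip\noindent$\bullet$ In classes III and IV, we find the exact condition for almost sure convergence (Theorem~\ref{thm:as}). In class IV it forces the step-sizes to be summable.

\smallskip\noindent$\bullet$ For damped laws, the worst-case error floor of a stage with constant step-size $a$ has order $\omega(a)$ (Theorem~\ref{thm:const}).

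\smallskip
Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:main} states the results, and Section~\ref{sec:end} describes their limits. The proofs are in the appendices.

\section{Related works}\label{sec:rel}

Most analyses of SGM use deterministic weights. Fixed and scheduled weights are treated in \cite{gadat,gitman,sebbouh}, and constrained non-smooth problems in \cite{mai,hwang}. For a fixed weight, Gallon and Jentzen \cite{gallon} prove mean-square convergence for non-increasing step-sizes with $t_j\to0$ and $\sum_jt_j=\infty$. Jin et al.\ \cite{jin} give a sharp summability condition for almost sure stationarity, again for a fixed weight. We take the setting from \cite{hwang} but use none of its bounds. The order $1/N$ stated there for $t_j\propto(j+1)^{-\alpha}$ with $\alpha<1$ does not hold in general, since SG on a noisy quadratic has error of order $N^{-\alpha}$ \cite{chung}.

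The closest works allow some randomness in the momentum. Vidyasagar \cite{vid} permits random weights on smooth problems, provided that they lie in $[0,\bar\mu]$ with $\bar\mu<1$ and that their increments tend to zero. This excludes every non-constant i.i.d.\ sequence. Loizou and Richt\'arik \cite{loizou} apply the momentum to a randomly sampled coordinate and give sufficient conditions for linear convergence on convex quadratics. He and Zhang \cite{he} accelerate the heavy-ball method with exact gradients by using random weights that may exceed one. Their weights are ratios of consecutive terms of one sequence, so the products in Eq.~\eqref{coast} telescope. We know of no earlier characterization of convergence, or sharp rate, for i.i.d.\ weights.

The series in Eq.~\eqref{coast} is a perpetuity, and the fact that its tail index is $\kappa$ goes back to Kesten \cite{kesten} and Goldie \cite{goldie}. The thresholds $\kappa=1$ and $\kappa=2$ also govern random walks in a random environment \cite{kks}. We borrow the exponent $\kappa$ and Cram\'er's change of measure from this theory. The same mechanism explains heavy tails of SG caused by multiplicative data noise \cite{gsz,hm}.

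Our class III resembles SG with gradient noise of infinite variance \cite{wang,fhl,nguyen}. Those results do not apply here, because the factors in Eq.~\eqref{coast} depend on future weights and on one another, and the projection alters them. In class IV they have infinite mean. Correcting the distance to $\theta^*$ by a multiple of the last displacement is a standard device for momentum methods \cite{ghadimi,sebbouh}. We combine it with a concave function of a power of the speed, and in class IV we let the multiple depend on the speed.

\section{Convergence analysis}\label{sec:main}

Put
\[
v_j=\theta_j-\theta_{j-1},\qquad r_j=\|v_j\|,\qquad u_j=\|\theta_j-\theta^*\|^2,\qquad \ell(r)=\max\{0,\log(1/r)\}.
\]
The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $L,m,M,\sigma$ and the law of $\eta$. Dividing $\theta$ and $g$ by $L$ leaves $t_j$ and $m$ unchanged, so we may take $L=1$ in upper bounds. These all follow from one lemma.

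\begin{lem}\label{lem:drift}
Let $L=1$. There is a bounded function $W$ on $D\times D$ such that $W_j=W(\theta_j,\theta_{j-1})$ has the following properties whenever $t_j\le1$.

\noindent(i) In classes I--III, $|W_j-(1-\bar\eta)u_j|\le Cr_j$ and
\begin{align}\label{drift1}
E_jW_{j+1}\le W_j-2mt_ju_j-r_j^2+Ct_j\big(\omega(r_j)+\omega(t_j)\big).
\end{align}
(ii) In class IV, with $\mu=E\{\eta\log\eta\}>0$, we have $|W_j-\mu u_j|\le C\sqrt{r_j}$ and
\begin{align}\label{drift2}
E_jW_{j+1}\le W_j-2mt_j\,\ell(r_j+t_j)\,u_j-r_j^2+Ct_j.
\end{align}
\end{lem}
\begin{proof}See Appendix~\ref{app:drift}.\end{proof}

In class IV the error term $Ct_j$ is as large as the step-size. Convergence comes from the factor $\ell(r_j+t_j)$, which strengthens the contraction by a logarithm. The next result limits what any choice of step-sizes can achieve.

\begin{thm}\label{thm:lower}
Let the law be damped. In class II, assume also that
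\begin{align}\label{logmom}
E\{\eta^2\log(1+|\eta|)\}<\infty .
\end{align}
Let $\{t_j\}$ be any positive sequence, and let $1\le n\le N$ satisfy either $n=N$ or $t_{N-n}+\dots+t_{N-1}\ge1$. Then, on the test problem,
\[
e_N\ge c\,\omega(1/n).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

For example, let $\eta=3/4$ with probability $4/5$ and $\eta=-3$ otherwise. These weights are bounded, smaller than one, damped, and of mean zero. Since $E|\eta|=6/5$, the law is in class V, and $e_N\ge c$ for all $N$ and all step-sizes.

\subsection{Diminishing-to-zero step-sizes}

\begin{thm}\label{thm:iff}
Suppose that $\{t_j\}$ is non-increasing or that the law is damped. The following are equivalent.

\noindent(a) $e_N\to0$ on every problem.

\noindent(b) $e_N\to0$ on the test problem.

\noindent(c) $t_j\to0$, and either the law is in one of the classes I--III and $\sum_jt_j=\infty$, or it is in class IV and $\sum_jt_j\log(1/t_j)=\infty$.
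\end{thm}
\begin{proof}See Appendix~\ref{app:iff}.\end{proof}

\begin{thm}\label{thm:rate}
In classes I--IV, let $t_j=\gamma/(j+1)^\alpha$ with $\gamma\ge1/m$ and $0<\alpha\le1$. Then, on every problem,
\[
e_N={\cal O}\big(\omega(N^{-\alpha})\big).
\]
On the test problem this order is exact, and no step-size sequence improves on the order $\omega(1/N)$ given by $\alpha=1$. In class II, these last two statements assume Eq.~\eqref{logmom}.
\end{thm}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Centered Gaussian weights give the rate $1/N$ when their variance is below $1$. They give a slower polynomial rate when the variance is between $1$ and $\pi/2$, and they fail from $\pi/2$ on. Weights uniform on $[0,b]$ pass through all five classes, with class II at $b=\sqrt3$ and class IV at $b=2$. Signs matter at the threshold: weights uniform on $[0,2]$ admit convergence, whereas weights uniform on $[-2,2]$ do not.

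In classes III and IV, almost sure convergence has a different criterion from the Robbins--Monro conditions $\sum_jt_j=\infty$, $\sum_jt_j^2<\infty$.

\begin{thm}\label{thm:as}
Let the law be in class III or IV, and let $\{t_j\}$ be any positive sequence. Then $\theta_N\to\theta^*$ almost surely on every problem if and only if
\begin{align*}
&\textstyle\sum_jt_j^\kappa<\infty\quad\text{and}\quad\sum_jt_j=\infty&&\text{in class III},\\
&\textstyle\sum_jt_j<\infty\quad\text{and}\quad\sum_jt_j\log(1/t_j)=\infty&&\text{in class IV}.
\end{align*}
\end{thm}
\begin{proof}See Appendix~\ref{app:as}.\end{proof}

In class IV, the sequence $1/(j+1)$ therefore guarantees convergence in mean square but not almost surely. The summable sequence $1/((j+2)\log^2(j+2))$ guarantees both.

\subsection{Constant-and-drop step-sizes}

This strategy holds the step-size fixed during a stage and lowers it between stages. We first find the error at which a stage stalls.

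\begin{thm}\label{thm:const}
Let the law be damped and let $t_j=a\in(0,1]$ for all $j$. On every problem,
\[
\limsup_{N\to\infty}E\Big\|\frac1{N+1}\sum_{j=0}^N\theta_j-\theta^*\Big\|^2\le\limsup_{N\to\infty}e_N\le C\omega(a).
\]
On the test problem, $e_N\ge c\,\omega(a)$ for all $N\ge1/a$, assuming Eq.~\eqref{logmom} in class II.
\end{thm}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

Theorem~\ref{thm:iff} immediately gives the stage lengths that are needed.

\begin{cor}
Let stage $k$ consist of $N_k\ge1$ updates with step-size $2^{-k}$. Then $e_N\to0$ on every problem if and only if $\sum_k2^{-k}N_k=\infty$ in classes I--III, and if and only if $\sum_kk2^{-k}N_k=\infty$ in class IV. In class V, no choice of stage lengths suffices.
\end{cor}

\section{Conclusions and discussions}\label{sec:end}

Sampling the momentum weight preserves the rate of SG when $E\eta^2<1$. Beyond that point the rate deteriorates, although the weights and the gradient noise may both be bounded. Convergence is lost when $E|\eta|$ reaches one, except for non-negative weights, for which it survives at the threshold with a logarithmic rate.

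Several cases are not settled here. Our lower bounds concern the last iterate, and we do not know the best rate for averaged iterates outside class I. The negative results use $P(\eta\ge0)>0$, although the upper bounds do not. For laws that are not damped, we rule out only non-increasing step-sizes. Finally, our proofs rely on the boundedness of $D$ and on the independence of the weights, and Markovian weights would be a natural next case.

\appendix

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}

\paragraph{The position.}
Let $w_j=\eta_jv_j-t_jg_j$ be the step before projection, and put $x_j=\theta_j-\theta^*$ and $\Delta_j=u_j-u_{j-1}$. Expanding squares and using that $P_D$ is non-expansive, we get
\begin{equation}\label{basic}
\begin{aligned}
&2x_j^\top v_j=\Delta_j+r_j^2,&\qquad&|\Delta_j|\le2r_j,\\
&\Delta_{j+1}\le2x_j^\top w_j+\|w_j\|^2,&&r_{j+1}\le\min\{1,\|w_j\|\}.
\end{aligned}
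\end{equation}
Hence, for every law,
\begin{align}\label{pos}
E_j\Delta_{j+1}\le\bar\eta\Delta_j-2t_jx_j^\top s_j+C(r_j^2+t_j^2).
\end{align}
These relations remain true when $\theta^*$ is replaced by any point of $D$.

\paragraph{The speed.}
Let the law be damped, let $0<p<q$, and suppose $E|\eta|^p\le1$. Define
\[
U_{p,q}(r)=r^p-\frac p{2q}\,r^q\quad\text{on }[0,1].
\]
This function, like each function $U$ below, is extended to $r\ge1$ by its value at $1$. On $(0,1)$ we have $\frac p2r^{p-1}\le U_{p,q}'(r)\le pr^{p-1}$.

Put $X=|\eta|^p$ and $k=q/p>1$. Then $U_{p,q}(r)=\varphi(r^p)$, where $\varphi$ is concave and non-decreasing on $[0,\infty)$ and $\varphi(z)=z-z^k/(2k)$ on $[0,1]$. For $0<z\le1$, with $\varphi'$ the left derivative,
\[
\varphi(zX)\le\varphi(z)+z\varphi'(z)(X-1)-\frac{z^k}{2k}\big(X^k-1-k(X-1)\big)\mathbf 1_{\{X<1\}}.
\]
This is an identity for $X<1$ and follows from concavity otherwise. Since $EX\le1$ and $P(X<1)>0$, the function $U=U_{p,q}$ satisfies
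\begin{align}\label{speed}
EU(|\eta|r)\le U(r)-cr^q\qquad(0\le r\le1).
\end{align}
If $p\le1$, then $U(a+b)\le U(a)+b^p$ for $a,b\ge0$, and so
\begin{align}\label{speed2}
E_jU(r_{j+1})\le E_jU(\|w_j\|)\le U(r_j)-cr_j^q+Ct_j^p.
\end{align}

\paragraph{(i) Classes I--III.}
On $[0,1]$, take $U(r)=r^2$ in class I, $U(r)=r^2\log(e/r^2)$ in class II, and $U=U_{\kappa,2}$ in class III. In each case $0\le U'\le4\omega$, and Eq.~\eqref{speed} holds with $q=2$. This is immediate in class I. In class II, repeat the argument above with $X=\eta^2$ and $\varphi(z)=z\log(e/z)$. The subtracted term is then $z(X\log X-X+1)\mathbf 1_{\{X<1\}}$.

In these classes $\omega$ is concave and non-decreasing with $\omega(0)=0$. It is therefore subadditive, and $\omega(ab)\le(1+a)\omega(b)$. From
\[
U(r_{j+1})\le U(|\eta_j|r_j)+4t_j\|g_j\|\,\omega\big(|\eta_j|r_j+t_j\|g_j\|\big)
\]
we obtain
\[
E_jU(r_{j+1})\le U(r_j)-cr_j^2+Ct_j\big(\omega(r_j)+\omega(t_j)\big).
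\]
Set
\[
W_j=u_j-\bar\eta u_{j-1}+K_0U(r_j).
\]
For a large constant $K_0$, Eqs.~\eqref{sc} and \eqref{pos} and the bound $t_j\le\omega(t_j)$ give Eq.~\eqref{drift1}. Also, $W_j-(1-\bar\eta)u_j=\bar\eta\Delta_j+K_0U(r_j)$ has modulus at most $Cr_j$.

\paragraph{(ii) Class IV.}
Strict convexity of $z\log z$ gives $\mu>0$. Take $U=U_{1,3/2}$ and $K_0\ge4$, and set
\[
W_j=\mu u_{j-1}+\Delta_j\ell(r_j)+K_0U(r_j),
\]
with the convention $0\cdot\ell(0)=0$. The bound $|W_j-\mu u_j|\le C\sqrt{r_j}$ follows from $|\Delta_j|\le2r_j$. We now drop the index $j$ from $x,v,w,r,t,g,s,\eta$.

We first remove the projection. Put $\hat r=\min\{1,\|w\|\}\ge r_{j+1}$. By Eq.~\eqref{basic} and the inequality $r_{j+1}\log(\hat r/r_{j+1})\le\hat r-r_{j+1}$,
\[
\Delta_{j+1}\ell(r_{j+1})\le(2x^\top w+\|w\|^2)\,\ell(\|w\|)+2(\hat r-r_{j+1}).
\]
Because $U'\ge1/2$ on $(0,1)$, the last term is at most $K_0(U(\|w\|)-U(r_{j+1}))$. Writing $\Psi(w)=\ell(\|w\|)w$, we get
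\begin{align}\label{crit1}
W_{j+1}\le\mu u_j+2x^\top\Psi(w)+C\|w\|^{3/2}+K_0U(\|w\|).
\end{align}

Next we separate the gradient from the momentum. If $\|z\|\le R$, then
\[
\|\Psi(z)-\ell(R)z\|\le\|z\|\log(R/\|z\|)\le R-\|z\|.
\]
Apply this to $z=w$ and to $z=\eta v$, with $R=\eta r+t\|g\|$. Since $|\ell(R)-\ell(\eta r+t)|\le\big|\log\|g\|\big|$, we find
\[
\big\|\Psi(w)-\Psi(\eta v)+t\,\ell(\eta r+t)\,g\big\|\le t\|g\|\big(3+\big|\log\|g\|\big|\big).
\]
The right side has conditional mean at most $Ct$. The weight is independent of $g$, and $E_j\ell(\eta r+t)\ge\ell(r+t)$ because $\ell$ is convex and $E\eta=1$. With Eq.~\eqref{sc}, this gives
\begin{align}\label{crit2}
E_j\,x^\top\Psi(w)\le E_j\,x^\top\Psi(\eta v)-mt\,\ell(r+t)\,u_j+Ct.
\end{align}

Finally, $\ell(z)=-\log z+\log^+z$, so
\[
E_j\Psi(\eta v)=\big(\ell(r)-\mu+E_j\{\eta\log^+(\eta r)\}\big)v,\qquad 0\le E_j\{\eta\log^+(\eta r)\}\le rE\eta^2 .
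\]
By Eq.~\eqref{basic},
\begin{align}\label{crit3}
2E_j\,x^\top\Psi(\eta v)\le\Delta_j\ell(r)-\mu\Delta_j+Cr^{3/2}.
\end{align}
Insert Eqs.~\eqref{crit2}, \eqref{crit3} and \eqref{speed2} into Eq.~\eqref{crit1}, and use $E_j\|w\|^{3/2}\le C(r^{3/2}+t)$. The result is
\[
E_jW_{j+1}\le W_j-2mt\,\ell(r+t)\,u_j+(C-cK_0)r^{3/2}+C(1+K_0)t .
\]
A large $K_0$ gives Eq.~\eqref{drift2}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We work on the test problem, where $g_j=\theta_j+\xi_j$ and $|g_j|\le2$. Here $L=2$, so Eqs.~\eqref{pos} and \eqref{speed2} are applied after rescaling, which changes only the constants.

\subsection{Estimates valid for every law}\label{app:gen}

\paragraph{The last steps.}
Since $\eta$ is not constant, its law charges two disjoint compact intervals. An affine function that is small at a point of each interval has small coefficients. Hence
\begin{align}\label{anti}
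P\big(|A+B\eta|\ge c\max\{|A|,|B|\}\big)\ge c\qquad\text{for all }A,B\in\mathbb R .
\end{align}
Now $\theta_{k+1}^2=\min\{1,(\theta_k+w_k)^2\}$, so Eq.~\eqref{anti} gives $e_{k+1}\ge cEr_k^2$. Comparing the two values of $\xi_k$ gives $e_{k+1}\ge\frac12\min\{1,t_k^2\}$. Since $|\theta_k|\le|\theta_{k+1}|+|\eta_k|r_k+2\min\{1,t_k\}$, it follows that $e_k\le Ce_{k+1}$. Therefore
\begin{align}\label{last}
e_N\ge c^{\,i}\min\{1,t_{N-i}^2\}\qquad(1\le i\le N).
\end{align}

\paragraph{The boundary.}
Suppose $|\theta_k|=1$, so that $\theta_kv_k\ge0$. With conditional probability $P(\eta\ge0)/2$, we have $\eta_k\ge0$ and $\xi_k=-\theta_k$. In that case $\theta_{k+1}=\theta_k$: the iterate is at rest on the boundary.

Call a window $[J,N]$ \emph{quiet} if $E_T(\theta_N-\theta_T)^2\le1/8$ on the event $\{v_T=0\}$, for every $T\in(J,N]$. Let $\hit$ be the event that $|\theta_k|=1$ for some $k\in[J,N]$. Stopping at the first such $k$ and using Markov's inequality, we obtain
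\begin{align}\label{wall}
e_N\ge cP(\hit)\qquad\text{if $[J,N]$ is quiet}.
\end{align}

The following bound helps to verify that a window is quiet. Suppose that $\bar\eta<1$, $v_T=0$, and $t_j\le1$ for $T\le j<N$. Sum Eq.~\eqref{pos} over these $j$, with $\theta_T$ in place of $\theta^*$. The terms $\Delta_{j+1}-\bar\eta\Delta_j$ add up to $(1-\bar\eta)u_N+\bar\eta\Delta_N$, and $|\Delta_N|\le2r_N\sqrt{u_N}+r_N^2$. Young's inequality then gives
\begin{align}\label{rest0}
E_T(\theta_N-\theta_T)^2\le C\sum_{k=T}^NE_Tr_k^2+C\sum_{j=T}^{N-1}t_j .
\end{align}

\paragraph{The recursion without projection.}
Let $\hat\theta_k,\hat v_k$ be obtained by omitting $P_D$ from step $J$ on. Outside $\hit$, we have $\hat\theta_N=\theta_N$. Backward induction shows that, for $J\le j<N$,
\begin{align}\label{lin}
\hat\theta_N=R_j\hat\theta_j+\eta_jG_j\hat v_j-\sum_{i=j}^{N-1}t_iG_i\xi_i,
\end{align}
where $R_N=1$, $G_N=0$, and
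\begin{align}\label{back}
G_j=R_{j+1}+\eta_{j+1}G_{j+1},\qquad R_j=R_{j+1}-t_jG_j .
\end{align}
The pair $(R_j,G_j)$ depends only on $\eta_{j+1},\dots,\eta_{N-1}$.

Take $j=J$ in Eq.~\eqref{lin}, and condition on $\F_J$ and all the weights. By symmetry and the Paley--Zygmund inequality, $\hat\theta_N^2\ge\frac14\sum_it_i^2G_i^2$ with conditional probability at least $3/32$. Also, a weighted average of indicators of events of probability at least $p$ is at least $p/2$ with probability at least $p/2$. Together with Eq.~\eqref{wall}, these facts show that, for a quiet window and numbers $a_j\ge0$,
\begin{align}\label{var}
P(G_j^2\ge a_j)\ge p\ \text{ for }J\le j<N\quad\Longrightarrow\quad e_N\ge cp^2\min\Big\{1,\sum_{j=J}^{N-1}a_jt_j^2\Big\}.
\end{align}

\subsection{Quiet windows for damped laws}

For $0<t\le1$, put $\phi(t)=t\log(e/t)$ in class IV, $\phi(t)=t^\kappa$ if $\kappa<1$, and $\phi(t)=t$ for all other damped laws. Put $\phi(t)=1$ for $t\ge1$. We claim that, on $\{v_T=0\}$,
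\begin{align}\label{rest}
E_T(\theta_N-\theta_T)^2\le C\sum_{j=T}^{N-1}\phi(t_j).
\end{align}
We may assume that these $t_j$ are at most one. Iterating $r_{k+1}\le|\eta_k|r_k+2t_k$ and using $|\theta_N-\theta_T|\le2$ gives
\[
(\theta_N-\theta_T)^2\le4\sum_{j=T}^{N-1}\sum_{i\ge0}\min\{1,t_j|\eta_{j+1}\cdots\eta_{j+i}|\}.
\]
In classes I--III, the mean of the $(j,i)$ term is at most $t_j(E|\eta|)^i$. In class IV, it is at most $\min\{t_j,\sqrt{t_j}(E\sqrt\eta)^i\}$, and $E\sqrt\eta<1$. Summing over $i$ proves the claim in these classes.

In class V, sum Eq.~\eqref{speed2} with $p=\kappa$ and use $U_{\kappa,q}(r)\ge r^q/2$ on $[0,1]$. This gives $\sum_{k=T}^NE_Tr_k^q\le C\sum_jt_j^\kappa$. If $\kappa<1$, take $q=1$. If $\kappa=1$, then $\bar\eta<1$, and we take $q=2$ and apply Eq.~\eqref{rest0}. This proves Eq.~\eqref{rest}.

Consequently there is $\delta\in(0,1)$, depending only on the law, such that
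\begin{align}\label{quiet}
\sum_{J<j<N}\phi(t_j)\le\delta\quad\Longrightarrow\quad[J,N]\text{ is quiet}.
\end{align}
In classes I and II we also require $\delta\le(1-E|\eta|)/8$.

\subsection{Runs of large weights}\label{app:runs}

\begin{lem}\label{lem:run}
Let the law be as in Theorem~\ref{thm:lower} and not in class I. There are $\rho>1$ and an integer $K\ge1$, depending only on the law, with the following property. For $0\le J<N$ and $0<y\le2$, put
\[
I=\{j\in[J,N):t_j>\rho^{-(N-j-2)}\},\qquad \tau=\min\{k>J:|\theta_k|=1\text{ or }r_k\ge y\}.
\]
If $N-j-2>K$ for all $j\in I$, then
\[
P(\tau<N)\ge c\min\Big\{1,\;y^{-\kappa}\sum_{j\in I}t_j^\kappa\Big\}.
\]
\end{lem}

\begin{proof}
\emph{Change of measure.} Fix $j$, and put $\Pi_i=|\eta_{j+1}\cdots\eta_{j+i}|$ with $\Pi_0=1$. Let $\nu(z)=\min\{i\ge0:\Pi_i\ge z\}$. Under $\tilde P$, let the weights be i.i.d.\ with density $|\eta|^\kappa$ relative to their original law. Then $\log\Pi_i$ is a random walk with mean increment $E\{|\eta|^\kappa\log|\eta|\}$. This mean is finite by our moment assumptions. It is positive because $|\eta|^\kappa$ is non-constant with mean one. Choose $\rho>1$ with $\log\rho$ smaller than this mean.

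A random walk with finite positive mean stays positive forever with positive probability, and its overshoots over positive levels form a tight family \cite[Chs.~XI--XII]{feller}. Also, $\sum_i\rho^i/\Pi_i<\infty$ $\tilde P$-almost surely, by the law of large numbers. We can thus choose $K$ and $C$ so that, for every $z>0$, the three conditions
\[
\Pi_i>1\ \text{ for all }i\ge1,\qquad\sum_{i>K}\rho^i/\Pi_i\le\tfrac14,\qquad\Pi_{\nu(z)}\le C\max\{1,z\}
\]
hold together with $\tilde P$-probability at least $c$.

Let $j\in I$ and $\nu_j=\nu(2y/t_j)$. The second condition implies $\Pi_{N-j-2}\ge4\rho^{N-j-2}\ge2y/t_j$. The three conditions therefore imply the event
\[
A_j=\Big\{\nu_j\le N-j-2,\quad\Pi_i>1\text{ for }1\le i\le\nu_j,\quad\sum_{K<i\le\nu_j}\rho^i/\Pi_i\le\tfrac14\Big\}.
\]
This event is determined at the stopping time $\nu_j$, so
\[
P(A_j)=\tilde E\{\Pi_{\nu_j}^{-\kappa}\mathbf 1_{A_j}\}\ge c\min\{1,(t_j/y)^\kappa\}.
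\]

\emph{Choice of starting times.} Let $I'$ consist of those $j\in I$ for which $t_k\le\rho^{k-j}t_j$ whenever $j\le k<N$. For $j\in I$, an index $k$ maximizing $t_k\rho^{-k}$ over $[j,N)$ lies in $I'$ and satisfies $t_j\le\rho^{j-k}t_k$. Summing a geometric series gives
\begin{align}\label{cover}
\sum_{k\in I'}t_k^\kappa\ge(1-\rho^{-\kappa})\sum_{j\in I}t_j^\kappa .
\end{align}

\emph{One run.} For $j\in I'$, define
\begin{align*}
B_j&=\{|\eta_{i+1}\cdots\eta_j|\le1\text{ for all }J\le i<j\},\\
Q_j&=\{|w_j|\ge t_j,\text{ and }|w_k|\ge|\eta_k|r_k\text{ for }j<k\le j+K\},\\
\Omega_j&=\{\tau>j\}\cap B_j\cap A_j\cap Q_j .
\end{align*}
Because the law is damped, $P(B_j)\ge b:=P(\sup_i\Pi_i\le1)>0$. The two possible values of $w_j$ differ by $2t_j$, and the two possible values of $g_k$ satisfy $\theta_k-1\le0\le\theta_k+1$. So each requirement in $Q_j$ is met by at least one value of the current noise. Hence $Q_j$ has probability at least $2^{-K-1}$ given $\F_j$ and all the weights. As $A_j$ is independent of $\{\tau>j\}\cap B_j$,
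\begin{align}\label{one}
P(\Omega_j)\ge c\,\big(b-P(\tau<N)\big)\min\{1,(t_j/y)^\kappa\}.
\end{align}

On $\Omega_j$ we have $\tau\le j+\nu_j+1<N$. Otherwise the projection is inactive at steps $j,\dots,j+\nu_j$, and for $1\le i\le\nu_j$,
\[
\frac{|w_{j+i}|}{\Pi_i}\ge\frac{|w_{j+i-1}|}{\Pi_{i-1}}-\frac{2t_j\rho^i}{\Pi_i}\mathbf 1_{\{i>K\}} .
\]
This gives $r_{j+\nu_j+1}\ge t_j\Pi_{\nu_j}/2\ge y$, a contradiction.

\emph{Disjointness.} If $\Omega_i$ and $\Omega_j$ both occur with $i<j$, then $j<\tau\le i+\nu_i+1$. So $A_i$ gives $|\eta_{i+1}\cdots\eta_j|>1$, contrary to $B_j$. The events $\Omega_j$ are therefore disjoint subsets of $\{\tau<N\}$. If $P(\tau<N)\ge b/2$, we are done. Otherwise, sum Eq.~\eqref{one} over $I'$ and use Eq.~\eqref{cover}.
\end{proof}

\subsection{Completion of the proof}

Let $J\ge0$ be the smallest index with $\sum_{J<j<N}\phi(t_j)\le\delta$. Then $[J,N]$ is quiet. If $J=0$, the event $\hit$ is certain and $e_N\ge c$. Otherwise,
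\[
\sum_{j=J}^{N-1}\phi(t_j)>\delta\qquad\text{and}\qquad N-J\le n.
\]
The second inequality follows from the hypothesis on $n$, because $\phi(t)\ge\min\{1,t\}$ and $\delta<1$.

\paragraph{Class I.}
Backward induction in Eq.~\eqref{back} gives $E|G_j|\le2/(1-E|\eta|)$ and $E|R_{j+1}-1|\le1/4$ for $J\le j<N$. Thus $P(|R_{j+1}|\ge1/2)\ge1/2$, and Eq.~\eqref{anti} yields
\begin{align}\label{Gbig}
P(|G_j|\ge c)\ge c\qquad(J\le j<N).
\end{align}
The same argument proves Eq.~\eqref{Gbig} in class II. Since $\sum_{j=J}^{N-1}t_j^2\ge\delta^2/n$, Eq.~\eqref{var} gives $e_N\ge c/n$.

\paragraph{Reduction for the other classes.}
Fix an integer $K_1\ge K+2$, depending only on the law, such that
\[
K_1\phi(\rho^{-K_1})+\sum_{i>K_1}\phi(\rho^{2-i})\le\delta/2 .
\]
If one of the last $K_1$ step-sizes before time $N$ exceeds $\rho^{-K_1}$, then $e_N\ge c$ by Eq.~\eqref{last}. Otherwise $I$ contains none of the last $K_1$ indices. So Lemma~\ref{lem:run} applies, and $\sum_{j\in I}\phi(t_j)\ge\delta/2$.

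Put $S=\sum_{j\in I}t_j^\kappa$, and recall that $|I|\le n$. In classes II and III, H\"older's inequality gives $S\ge cn^{1-\kappa}$. In class IV, the tangent bound $\phi(t)\le t\log(1/\epsilon)+\epsilon$ with $\epsilon=\delta/(4n)$ gives $S\ge c/\log(en)$. In class V, $S\ge\delta/2$.

\paragraph{Classes III--V.}
Take $y=2$. Since $r_k\ge2$ forces $|\theta_k|=1$, we have $\{\tau<N\}\subset\hit$. Lemma~\ref{lem:run} and Eq.~\eqref{wall} give $e_N\ge c\min\{1,S\}\ge c\,\omega(1/n)$.

\paragraph{Class II.}
Let $0<y\le1$ and $T<N$. On $\{\tau=T\}$, either $|\theta_T|=1$ or $|\hat v_T|=r_T\ge y$. In Eq.~\eqref{lin} with $j=T$, the weight $\eta_T$ appears only in the term $\eta_TG_T\hat v_T$, and $G_T$ is independent of $(\F_T,\eta_T)$. Eqs.~\eqref{anti} and \eqref{Gbig} therefore give
\[
P(|\theta_N|\ge cy)+P(\hit)\ge cP(\tau<N)\ge c\min\{1,1/(ny^2)\}.
\]
Multiply by $y$, integrate over $(0,1)$, and apply Eq.~\eqref{wall}. This gives $e_N\ge c(1+\log n)/n$.\qed

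\section{Proof of Theorem \ref{thm:iff}}\label{app:iff}

Clearly (a) implies (b).

\subsection{(c) implies (a)}

Take $L=1$ and put $V_j=EW_j$. We derive, for large $j$, bounds of the form
\begin{align}\label{rec}
V_{j+1}\le(1-h_j)V_j+h_j\varepsilon_j,\qquad e_j\le C(\max\{V_j,0\}+\varepsilon_j).
\end{align}
If $h_j\in[0,1]$ eventually and $\sum_jh_j=\infty$, these imply $\limsup e_j\le C\limsup\varepsilon_j$.

In classes I--III, the mean speed $\bar r_j=Er_j$ satisfies
\begin{align}\label{rbar}
\bar r_{j+1}\le E|\eta|\,\bar r_j+Ct_j .
\end{align}
Lemma~\ref{lem:drift}(i), Jensen's inequality and $\bar r_j\le\omega(\bar r_j)$ give Eq.~\eqref{rec} with
\[
h_j=\frac{2mt_j}{1-\bar\eta},\qquad\varepsilon_j=C\big(\omega(\bar r_j)+\omega(t_j)\big).
\]
Under (c), $h_j\to0$, $\sum_jh_j=\infty$ and $\varepsilon_j\to0$. Hence $e_j\to0$.

In class IV, we use instead
\begin{align}\label{sqrt}
E\sqrt{r_{j+1}}\le E\sqrt\eta\;E\sqrt{r_j}+C\sqrt{t_j},\qquad E\sqrt\eta<1 .
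\end{align}
It shows that $b_j:=E\sqrt{r_j}+\sqrt{t_j}\to0$. Markov's inequality for $\sqrt{r_j+t_j}$ gives $P(r_j+t_j>b_j)\le\sqrt{b_j}$. When $b_j<1$, it follows that
\[
E\{\ell(r_j+t_j)u_j\}\ge\ell(b_j)\big(e_j-\sqrt{b_j}\big)\ge\ell(b_j)V_j/\mu-C,
\]
where we used $|V_j-\mu e_j|\le Cb_j$. Lemma~\ref{lem:drift}(ii) now gives Eq.~\eqref{rec} with
\[
h_j=\frac{2m}\mu\,t_j\ell(b_j),\qquad\varepsilon_j=\frac C{\ell(b_j)} .
\]
Here $\varepsilon_j\to0$, and $h_j\to0$ because $b_j\ge\sqrt{t_j}$. It remains to show that $\sum_jh_j=\infty$. This is clear if $\sum_jt_j=\infty$. Otherwise, Eq.~\eqref{sqrt} and Young's convolution inequality give $\sum_jb_j^2<\infty$, and the claim follows from
\[
t_j\log(1/t_j)=2t_j\ell(b_j)+t_j\log(b_j^2/t_j)\le2t_j\ell(b_j)+b_j^2 .
\]

\subsection{(b) implies (c) for damped laws}

Eq.~\eqref{last} gives $t_j\to0$, and Theorem~\ref{thm:lower} excludes class V. Suppose that $\sum_j\phi(t_j)<\infty$. By Eq.~\eqref{quiet}, there is a $J$ such that $[J,N]$ is quiet for all $N>J$. If $\xi_0=\dots=\xi_{J-1}=-1$, then $\theta_J=1$. So Eq.~\eqref{wall} gives $e_N\ge c2^{-J}$ for all $N>J$, contrary to (b). Hence $\sum_j\phi(t_j)=\infty$, which gives (c).

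\subsection{(b) fails for laws that are not damped}

Such laws lie in class V, and $\eta\ne0$ almost surely. Let $\{t_j\}$ be non-increasing, and suppose that $e_N\to0$ on the test problem. Then $t_j\to0$ by Eq.~\eqref{last}. We reach a contradiction by showing that $\sup_{N\ge J}e_N\ge c$ for all large $J$.

We use the response $\chi_k$ of the unprojected recursion to a unit impulse at step $j$:
\[
\chi_j=0,\qquad\chi_{j+1}=1,\qquad\chi_{k+1}-\chi_k=\eta_k(\chi_k-\chi_{k-1})-t_k\chi_k\quad(k>j).
\]
Thus $G_j=\chi_N$. Put $\pi_k=\eta_{j+1}\cdots\eta_k$ with $\pi_j=1$, and $\beta_k=(\chi_k-\chi_{k-1})/\pi_{k-1}$. Then
\begin{align}\label{imp}
\beta_{j+1}=1,\qquad\beta_{k+1}=\beta_k-t_k\chi_k/\pi_k,\qquad\chi_{k+1}=\chi_k+\pi_k\beta_k-t_k\chi_k .
\end{align}

\paragraph{Case 1: $P(|\eta|=1)<1$.}
Put $h=\frac18\log(1/t_J)$, which is large. Let $\zeta$ be the exit time from $(-h,h)$ of a random walk started at zero with increments distributed as $\log|\eta|$. Let $n$ be the least integer with $P(\zeta\le n)\ge1/2$. We need three facts.

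First, $n\le Ch^2$. This is clear if the increment is a positive constant. Otherwise, by the Kolmogorov--Rogozin inequality \cite{petrov}, the walk lies in $(-h,h)$ at time $i$ with probability at most $Ch/\sqrt i$.

Second, $E\zeta\le32n$. Indeed, the walk exits through one particular side within $n$ steps with probability at least $1/4$. Two such moves in succession leave $(-h,h)$ from any starting point.

Third, the walk exits upward within $192n$ steps with probability at least $1/6$. Its mean position at time $\zeta$ is non-negative by Wald's identity. Its overshoot above $h$ is at most $\log\sum_{i\le\zeta}(1+|\eta_i|)$, whose mean is ${\cal O}(\log h)$ by Jensen's inequality and Wald's identity. So the exit is upward with probability at least $1/3$ for large $h$. Also, $P(\zeta>192n)\le1/6$.

Take $j=J$ and consider nine successive upward exits, recentering the interval after each. With probability at least $6^{-9}$, there is a time $k_1\le J+1728n$ such that
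\[
|\pi_{k_1}|\ge e^{9h}\qquad\text{and}\qquad|\pi_i|\le e^{2h}|\pi_k|\ \text{ for }J\le i\le k\le k_1 .
\]
On this event, $\chi_k=\sum_{J<i\le k}\pi_{i-1}\beta_i$ and Eq.~\eqref{imp} give
\[
|\beta_{k+1}-\beta_k|\le Cnt_Je^{2h}\max_{J<i\le k}|\beta_i|\qquad(J<k\le k_1).
\]
Since $n^2t_Je^{2h}\le Ch^4e^{-6h}\to0$, we get $\beta_{k_1+1}\ge1/2$ for large $J$. Reversing the sign of $\xi_J$ then changes $\hat v_{k_1+1}$ by at least $t_Je^{9h}=e^h>4$. For at least one sign, the unprojected speed exceeds $2$, so the projection must have acted. Thus the iterate reaches the boundary during $[J,J+1729n]$ with probability at least $6^{-9}/2$.

One step after the first such visit, at a time $T$, it is at rest there with conditional probability at least $P(\eta\ge0)/2$. With further probability at least $1/2$, the walk formed from $\eta_{T+1},\dots,\eta_{T+n-1}$ stays in $(-h,h)$. The iterate then moves by at most $2n^2t_Je^{2h}\le1/2$ during the next $n$ steps. Hence
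\[
\sum_{k=J}^{J+1731n}e_k\ge cn,
\]
and so $\sup_{N\ge J}e_N\ge c$.

\paragraph{Case 2: $|\eta|=1$ almost surely.}
Now $|\bar\eta|<1$ and $\pi_k=\pm1$. We have
\[
(1-\bar\eta)\pi_i=(\pi_i-\bar\eta\pi_{i-1})-\bar\eta(\pi_i-\pi_{i-1}),
\]
and the first term on the right is a bounded martingale difference. Write $\|Y\|_2=(EY^2)^{1/2}$. For $\F_i$-measurable $Y_i$, Doob's inequality and summation by parts give
\begin{align}\label{osc}
\Big\|\max_{j<l\le k}\Big|\sum_{i=j+1}^l\pi_iY_i\Big|\,\Big\|_2\le C\Big(\sum_{i=j+1}^k\|Y_i\|_2^2\Big)^{1/2}+C\sum_{i=j+2}^k\|Y_i-Y_{i-1}\|_2 .
\end{align}

Let $\delta>0$ be a small constant, and put $\Sigma_N=\sum_{i=J}^{N-1}(N-i)t_i^2$. Then $\Sigma_J=0$, $\Sigma_N\to\infty$, and $\Sigma_{N+1}\le2\Sigma_N+t_J^2$. For large $J$, we can therefore choose $N$ with $\delta^2\le\Sigma_N\le3\delta^2$. By monotonicity,
\[
\sum_{i=J}^{N-1}t_i\le\sqrt{2\Sigma_N}\le3\delta .
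\]

We first show that $[J,N]$ is quiet. Condition on $\F_T$ with $v_T=0$, and take $j=T-1$. In one dimension, $v_{k+1}=\lambda_kw_k$ with $\lambda_k\in[0,1]$. So
\[
\pi_kv_{k+1}=\lambda_k(\pi_{k-1}v_k-\pi_kt_kg_k).
\]
By induction, $\pi_kv_{k+1}$ is a convex combination of zero and the sums $-\sum_{i=l}^k\pi_it_ig_i$ with $T\le l\le k$. Therefore
\[
r_{k+1}\le2\max_{T\le l\le k}\Big|\sum_{i=T}^l\pi_it_i(\theta_i+\xi_i)\Big| .
\]
The part containing $\xi_i$ is a martingale. For the other part, apply Eq.~\eqref{osc} with $Y_i=t_i\theta_i$, for which $|Y_i-Y_{i-1}|\le t_ir_i+t_{i-1}-t_i$. For $k<N$ this gives
\[
\|r_{k+1}\|_2\le C\Big(\sum_{i=T}^kt_i^2\Big)^{1/2}+C\delta\max_{T\le i\le k}\|r_i\|_2 .
\]
For small $\delta$, induction yields $E_Tr_{k+1}^2\le C\sum_{i=T}^kt_i^2$. By Eq.~\eqref{rest0}, $E_T(\theta_N-\theta_T)^2\le C(\Sigma_N+\delta)\le1/8$, as required.

We next bound $G_j$ from below for $J\le j<N$. Put
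\[
Z_k=\sum_{i=j}^{k-1}\pi_i,\qquad A=\max_{j<k\le N}\frac{\|\chi_k\|_2}{\sqrt{k-j}},\qquad B=\max_{j<k\le N}\|\beta_k-1\|_2 .
\]
By monotonicity, $(i-j)t_i\le3\delta$ for $j<i<N$, and $\sum_{j+1<i<N}(t_{i-1}-t_i)(i-1-j)\le3\delta$. Sum the recursions in Eq.~\eqref{imp}, and apply Eq.~\eqref{osc} with $Y_i=1$, $Y_i=\beta_i-1$ and $Y_i=t_i\chi_i$ in turn. We obtain
\[
\|Z_k\|_2\le C\sqrt{k-j},\qquad\|\chi_k-Z_k\|_2\le C(B+\delta A)\sqrt{k-j},\qquad B\le C\delta(1+A+B).
\]
For small $\delta$, these imply $A\le C$ and $B\le C\delta$. Hence $\|G_j-Z_N\|_2\le C\delta\sqrt{N-j}$.

The two-state Markov chain $\pi_i$ obeys the central limit theorem with variance $(1+\bar\eta)/(1-\bar\eta)>0$. So $P(Z_N^2\ge c(N-j))\ge c$ when $N-j$ is large. For bounded $N-j$ the same holds, because all the weights involved equal one with positive probability. These constants do not depend on $\delta$. For small $\delta$, Chebyshev's inequality then gives $P(G_j^2\ge c(N-j))\ge c$. Eq.~\eqref{var} yields $e_N\ge c\Sigma_N\ge c\delta^2$, a bound independent of $J$.\qed

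\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:const}}\label{app:rate}

In every class, $\omega(t)$ is non-decreasing and $\omega(t)/t$ is non-increasing.

\paragraph{Theorem \ref{thm:rate}.}
Eq.~\eqref{rbar} gives $\bar r_j={\cal O}(t_j)$ in classes I--III, and Eq.~\eqref{sqrt} gives $b_j={\cal O}(\sqrt{t_j})$ in class IV. So Eq.~\eqref{rec} holds for large $j$ with $\varepsilon_j\le A_0\omega(t_j)$, for some constant $A_0$.

In classes I--III we have $2m\gamma/(1-\bar\eta)>1$, and in class IV we have $h_j/t_j\to\infty$. In both cases there is $\epsilon>0$ such that $1/(j+1)\le(1-\epsilon)h_j$ and $h_j\le1$ for large $j$. For these $j$,
\[
\omega(t_{j+1})\ge\frac{t_{j+1}}{t_j}\,\omega(t_j)\ge\Big(1-\frac1{j+1}\Big)\omega(t_j)\ge(1-h_j+\epsilon h_j)\,\omega(t_j).
\]
Thus, for $A_1\ge A_0/\epsilon$, the inequality $V_j\le A_1\omega(t_j)$ passes from $j$ to $j+1$. Taking $A_1$ large enough to start the induction gives $e_N={\cal O}(\omega(t_N))={\cal O}(\omega(N^{-\alpha}))$.

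The test problem has $m=1$, so $t_j\ge N^{-\alpha}$ for $j<N$. Theorem~\ref{thm:lower} with $n=\lceil N^\alpha\rceil$ gives the matching lower bound. With $n=N$, it gives the bound for arbitrary step-sizes.\qed

\paragraph{Theorem \ref{thm:const}.}
The inequality for the average follows from convexity of the squared norm. The upper bound on $e_N$ is trivial in class V, and also when $a$ exceeds a fixed constant. In the remaining cases, Eqs.~\eqref{rbar} and \eqref{sqrt} give $\limsup\bar r_j\le Ca$ in classes I--III and $\limsup b_j\le C\sqrt a$ in class IV. For small $a$, Eq.~\eqref{rec} then holds eventually with $ca\le h_j\le1$ and $\varepsilon_j\le C\omega(a)$. Hence $\limsup e_N\le C\omega(a)$. The lower bound is Theorem~\ref{thm:lower} with $n=\lceil1/a\rceil$.\qed

\section{Proof of Theorem \ref{thm:as}}\label{app:as}

\paragraph{Sufficiency.}
The last term of Eq.~\eqref{drift1} or Eq.~\eqref{drift2} has summable mean. In class IV, this is the condition $\sum_jt_j<\infty$. In class III, Eq.~\eqref{rbar} and Young's convolution inequality give $\sum_j\bar r_j^{\,\kappa}<\infty$. H\"older's inequality then gives $\sum_jt_j(\bar r_j^{\,\kappa-1}+t_j^{\kappa-1})<\infty$.

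Since $W_j$ is bounded, the Robbins--Siegmund theorem \cite{rs} shows that, almost surely, $W_j$ converges and $\sum_jr_j^2<\infty$. By Lemma~\ref{lem:drift}, $u_j$ converges almost surely. Its limit is zero, because $e_j\to0$ by Theorem~\ref{thm:iff}.

\paragraph{Necessity.}
Suppose that $\theta_N\to0$ almost surely on the test problem. Then $e_N\to0$, so Theorem~\ref{thm:iff} gives $t_j\to0$ and the required divergent series.

Suppose that $\sum_jt_j^\kappa=\infty$, and fix $J$. Since $t_j\to0$, the hypothesis of Lemma~\ref{lem:run} holds for all large $N$. The indices of $[J,N)$ outside $I$ contribute at most $\sum_{i\ge1}\rho^{\kappa(2-i)}$ to $\sum_jt_j^\kappa$. Hence $\sum_{j\in I}t_j^\kappa\to\infty$ as $N\to\infty$. With $y=2$, the lemma gives
\[
P(|\theta_k|=1\text{ for some }k>J)\ge c,
\]
where $c$ does not depend on $J$. So $|\theta_k|=1$ infinitely often with probability at least $c$, a contradiction. Therefore $\sum_jt_j^\kappa<\infty$. As $\kappa=1$ in class IV, this proves both statements.\qed

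\end{document}
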